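\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sc When Nobody Speaks: The Least Disagreement That Silences a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how little disagreement can stop all communication in the network game of Bhowmik, Ghosh, Kundu and Saha (2026). Each player sends one public message to her neighbours and then coordinates her action with theirs. The coordination weight is common and fixed, and types are independent draws from one atomless distribution with full support on $[0,1]$. We construct networks in which the biases are arbitrarily close and yet, in every equilibrium, no message affects any action. We also prove matching lower bounds. Over connected networks with at most $n$ players, the least spread of biases with this property is of exact order $n^{-2/3}$ if types are uniform, and of exact order $n^{-1/2}$ for every other such distribution. If the network is regular, or if messages are private, the spread required is bounded away from zero independently of $n$.
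\end{abstract}

\section{Introduction}

Colleagues who almost agree can usually tell each other something. Think of a firm with two divisions whose objectives differ very slightly, and with a few liaison officers between them. An employee may be unable to convey her exact forecast to the people she works with, but one expects her to be believed when she says whether it is high or low. This paper shows that a vanishing disagreement can make even this impossible for every employee at once, and determines how small the disagreement can be.

We work in the model of Bhowmik, Ghosh, Kundu and Saha (2026), henceforth BGKS, which places the cheap talk of Crawford and Sobel (1982) before a coordination game on a fixed network. Their Theorem 5.1 treats the complete network with public messages, uniform types and a unit coordination weight. It implies that every player can send an informative message when the biases lie within $1/4$ of each other, whatever the number of players, and that her number of messages can grow without bound as the biases converge. On the three-player star they find that communication may stay coarse even when biases coincide. This leaves open whether a small disagreement guarantees at least \emph{some} communication on every network.

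Other work on networks does not settle the question. Hagenbach and Koessler (2010) and Galeotti, Ghiglino and Squintani (2013) study who reports a binary signal truthfully when each player cares about everybody's action. With local coordination, Gaussian signals and no biases, Pin (2026) proves that private messages can be fully revealing only on a disjoint union of cliques. In a related model of opinion formation, Munif \textit{et al.}\ (2026) reduce public messages on a network to independent one-sender games. We use a reduction of the same kind. Their senders have no constant bias and never wish to understate, and these are the two forces behind our results. Dai and Merotto (2026) characterise when mediated communication can be informative in symmetric linear-quadratic games, and compare it with public cheap talk.

Several ingredients of our analysis are older. One-sender games with a state-dependent bias are studied by Melumad and Shibano (1991) and Gordon (2010), and such a bias arises from coordination motives in Alonso, Dessein and Matouschek (2008). Farrell and Gibbons (1989) observe that one audience can subvert public communication with another, and Goltsman and Pavlov (2011) compare public and private messages with a continuum of types. What is new here, to our knowledge, is that a network can silence all of its members under a vanishing disagreement, together with the exact rates.

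Call a network with given biases \emph{silent} if, in every equilibrium, no message changes anybody's expectation of the state. Fix a common coordination weight and a common atomless type distribution with full support on $[0,1]$. Our main result, Theorem \ref{thm:main}, concerns the least gap between the highest and the lowest bias at which some connected network with at most $n$ players is silent under public messages. This gap is of order $n^{-2/3}$ for the uniform distribution and of order $n^{-1/2}$ for every other one. The standard uniform specification is therefore the most fragile of all.

The examples rest on two effects. The first is amplification. A player's mean action is close to the plain average of her neighbours' mean actions, but when she speaks she weights each neighbour by his responsiveness. Unequal degrees separate these two averages, and the difference is multiplied by her degree. The second is understatement. A player with a few very responsive neighbours may want their belief to move only half as fast as her type. With uniform types, a very small bias in either direction then silences her.

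The main difficulty is the lower bound for uniform types, since we must show that no network can rely too heavily on understatement. We do so by proving an inequality, valid on arbitrary networks, that limits average understatement among the players of lowest degree. Finally, we show that both unequal degrees and public messages are needed: without either, silence requires a disagreement that does not vanish with $n$.

Section \ref{sec:model} sets out the game. Section \ref{sec:centrality} defines a local centrality measure, which Section \ref{sec:eq} uses to describe equilibria. Section \ref{sec:threshold} contains the main result. Section \ref{sec:regular} treats regular networks and private messages, and Section \ref{sec:conclusion} closes with open questions. The calculations for the examples are in the Appendix.

\section{The Model}\label{sec:model}

There are $n\geq2$ players, forming the set $N$, on a connected, undirected and unweighted network $g$. Player $i$ has neighbours $N_i$ and degree $n_i$. We write $\overline N_i:=N_i\cup\{i\}$ and $d:=\max_in_i$. She privately observes her type $k_i$. Types are independent draws from an atomless distribution $F$ with support $[0,1]$ and mean $\mu$, and the state is $\theta:=\sum_ik_i$. We put
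\[
s_i:=k_i-\mu,\qquad \nu:=\min\{\mu,1-\mu\}>0.
\]

\subsection{Communication Game}

There is one round of simultaneous, costless messages. Under \emph{public communication}, player $i$ chooses one message $m_i\in[0,1]$, which is seen by all her neighbours and by nobody else. BGKS use this protocol for both the complete network and the star. Under \emph{private communication}, which is their baseline, she chooses a separate message for each neighbour. Communication is public except in Proposition \ref{prop:regular}(ii). Players may randomise their messages independently.

\subsection{Coordination Game}

After the messages, each player chooses $a_i\in\mathbb R$ and obtains
\[
u_i=-(a_i-\theta-b_i)^2-\sigma\sum_{j\in N_i}(a_i-a_j)^2,
\]
where $\sigma>0$ is common to all players and the biases $b=(b_i)_{i\in N}$ are commonly known. Their \emph{spread} is
\[
\Delta:=\max_ib_i-\min_ib_i.
\]
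By an equilibrium we mean a perfect Bayesian equilibrium with square-integrable actions.

\begin{definition}
Player $i$ \emph{speaks} in an equilibrium if some neighbour's posterior mean of $k_i$ is not almost surely equal to $\mu$. The pair $(g,b)$ is \emph{silent} if no player speaks in any equilibrium. The \emph{silence threshold} $\Delta^*_n$ is the infimum of $\Delta$ over pairs that are silent under public communication and in which $g$ is connected and has between $2$ and $n$ players.
\end{definition}

By Proposition \ref{prop:reduction} below, messages affect actions only through posterior means. In a silent pair, every equilibrium therefore has the same actions as the game without communication.

\section{The Notion of Local Centrality}\label{sec:centrality}

Write
\[
D_i:=1+\sigma n_i,\qquad y_i:=\frac1{D_i+\sigma}.
\]
As in BGKS, the bias components $B=(B_i)_{i\in N}$ of the actions are the unique solution of
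\begin{equation}\label{eq:B}
B_i+\sigma\sum_{j\in N_i}(B_i-B_j)=b_i,\qquad i\in N.
\end{equation}
We measure the disagreement around player $i$ by $\mathcal E_i:=\sum_{j\in N_i}(B_i-B_j)^2$.

\begin{lemma}\label{lem:B}
Every $B_i$ lies between $\min_jb_j$ and $\max_jb_j$, and $\sum_i\mathcal E_i\leq n\Delta^2/(8\sigma)$. If $i$ maximises or minimises $B_i$, then $\sum_{j\in N_i}|B_i-B_j|\leq\Delta/\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:B}, $B_i\leq b_i$ at a maximiser of $B$ and $B_i\geq b_i$ at a minimiser. This gives the first claim. At such a player the differences $B_i-B_j$ have one sign and sum to $(b_i-B_i)/\sigma$, which gives the last. Now let $z$ be the midpoint of the range of $b$. Multiplying \eqref{eq:B} by $B_i-z$ and summing,
\[
\frac\sigma2\sum_i\mathcal E_i=\sum_i(B_i-z)(b_i-B_i)\leq\frac14\sum_i(b_i-z)^2\leq\frac{n\Delta^2}{16}.\qedhere
\]
\end{proof}

Only the players in $\overline N_i$ can respond to the message of player $i$. This leads us to confine the centrality measure of BGKS to walks inside $\overline N_i$.

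\begin{definition}
The \emph{local centralities} around player $i$ are the numbers $(w_{ij})_{j\in N}$ with $w_{ij}=0$ for $j\notin\overline N_i$ and
\begin{equation}\label{eq:w}
D_jw_{ij}=1+\sigma\sum_{l\in N_j}w_{il},\qquad j\in\overline N_i.
\end{equation}
With $S_i:=\sum_{j\in N_i}w_{ij}$ and $\lambda_i:=S_i/D_i$, her \emph{understatement factor} and \emph{effective bias} are
\begin{equation}\label{eq:rhobeta}
\rho_i:=\frac1{\lambda_i}\sum_{j\in N_i}w_{ij}^2-\sigma S_i,\qquad
\beta_i:=\frac1{\lambda_i}\sum_{j\in N_i}w_{ij}(B_i-B_j).
\end{equation}
\end{definition}

Since $\sigma n_j<D_j$, the system \eqref{eq:w} has a unique solution, given by a Neumann series with nonnegative terms. In particular, $w_{ij}\geq1/D_j$ for $j\in\overline N_i$. The equation for $j=i$ reads $D_iw_{ii}=1+\sigma S_i$, and hence
\begin{equation}\label{eq:rho1}
\lambda_i(\rho_i-1)=\sum_{j\in N_i}w_{ij}(w_{ij}-w_{ii}).
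\end{equation}

\begin{lemma}\label{lem:w}
For every player $i$ the following statements hold.
\begin{enumerate}
\item[\emph{(i)}] $\rho_i>0$ and $\lambda_i\geq1/\bigl((1+\sigma)^2d\bigr)$.
\item[\emph{(ii)}] Let $A_i:=1+\sigma(w_{ii}+S_i)$. Then $w_{ii}=A_iy_i$, and $y_j\leq w_{ij}\leq A_iy_j$ for $j\in N_i$. If no neighbour of $i$ has a smaller degree than $i$, then $w_{ij}\leq w_{ii}$ for all $j$, and $\rho_i\leq1$.
\item[\emph{(iii)}] $|\beta_i|\leq D_i\Delta$ and $|\beta_i|\leq\Delta+\sqrt{\rho_i\mathcal E_i/\lambda_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Schwarz inequality, $D_i\sum_{j\in N_i}w_{ij}^2>\sigma S_i^2$, so $\rho_i>0$. The bound on $\lambda_i$ follows from $S_i\geq n_i/((1+\sigma)d)$ and $D_i\leq(1+\sigma)n_i$.

\medskip\noindent
(ii) Adding $\sigma w_{ij}$ to both sides of \eqref{eq:w} gives
\begin{equation}\label{eq:closed}
\frac{w_{ij}}{y_j}=1+\sigma\sum_{l\in\overline N_j}w_{il},\qquad j\in\overline N_i.
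\end{equation}
The right side lies in $[1,A_i]$ and equals $A_i$ when $j=i$. If $n_j\geq n_i$ for all $j\in N_i$, then $w_{ij}\leq A_iy_i=w_{ii}$, and \eqref{eq:rho1} gives $\rho_i\leq1$.

\medskip\noindent
(iii) The weights $w_{ij}/\lambda_i$, $j\in N_i$, sum to $D_i$, which gives the first bound. By \eqref{eq:B},
\[
\beta_i=b_i-B_i+\sum_{j\in N_i}\Bigl(\frac{w_{ij}}{\lambda_i}-\sigma\Bigr)(B_i-B_j).
\]
Moreover,
\[
\sum_{j\in N_i}\Bigl(\frac{w_{ij}}{\lambda_i}-\sigma\Bigr)^2
=\frac{\rho_i+\sigma S_i}{\lambda_i}-2\sigma D_i+\sigma^2n_i=\frac{\rho_i}{\lambda_i}-\sigma.
\]
The second bound follows from $|b_i-B_i|\leq\Delta$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Equilibrium}\label{sec:eq}

\subsection{Continuation Actions and Reporting Incentives}

Fix the message strategies, and let $q_i:=\mathbb E[s_i\mid m_i]$.

\begin{proposition}\label{prop:reduction}
The continuation equilibrium is almost surely unique and is given by
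\begin{equation}\label{eq:actions}
a_j=n\mu+B_j+\sum_{i\in\overline N_j}w_{ij}q_i+\frac{s_j-q_j}{D_j}.
\end{equation}
Suppose that the others act according to \eqref{eq:actions}. If player $i$, with $s_i=s$, sends a message that induces $q_i=q$ and then acts optimally, her expected loss is
\begin{equation}\label{eq:loss}
\sigma\lambda_i\bigl[\rho_iq^2-2q(s+\beta_i)\bigr]
\end{equation}
plus a term that does not depend on her message.
\end{proposition}

\begin{proof}
\textit{Actions.} Let $E_j$ denote expectation given player $j$'s information. Her best response satisfies $D_ja_j=E_j\theta+b_j+\sigma\sum_{l\in N_j}E_ja_l$. Under \eqref{eq:actions}, independence gives
\[
E_j\theta=n\mu+s_j-q_j+\sum_{i\in\overline N_j}q_i,\qquad
E_ja_l=n\mu+B_l+\sum_{i\in\overline N_j}w_{il}q_i\quad(l\in N_j).
\]
The best-response equation then follows from \eqref{eq:B} and \eqref{eq:w}. Uniqueness holds as in Theorem 4.4 of BGKS: the best-response map has Lipschitz constant at most $\max_j\sigma n_j/D_j<1$ in the norm $\max_j\|a_j\|_2$.

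\medskip\noindent
\textit{Reports.} Given $s$ and the message, write player $i$'s action as $n\mu+B_i+x+Z$, where $x$ is a number and $Z$ is a mean-zero function of her incoming messages. A neighbour's action is $n\mu+B_j+w_{ij}q$ plus a mean-zero term that involves only the types and messages of players other than $i$. Her expected loss is therefore the sum of a term that depends on $Z$ but not on $(s,q,x)$, and of
\[
\bigl(x-s-b_i+B_i\bigr)^2+\sigma\sum_{j\in N_i}\bigl(x+B_i-B_j-w_{ij}q\bigr)^2.
\]
By \eqref{eq:B}, this expression is minimised at $x=(s+\sigma S_iq)/D_i$. Up to terms free of $q$, its minimum is
\[
-\frac{(s+\sigma S_iq)^2}{D_i}+\sigma q^2\sum_{j\in N_i}w_{ij}^2-2\sigma q\sum_{j\in N_i}w_{ij}(B_i-B_j).
\]
Substituting \eqref{eq:rhobeta} yields \eqref{eq:loss}.
\end{proof}

\begin{remark}
Player $i$ would like to induce the posterior mean $(s_i+\beta_i)/\rho_i$, whatever message strategies the others use. She wishes to exaggerate if $\rho_i<1$ and to understate if $\rho_i>1$. On the complete network $\rho_i=1$. For leaf $1$ of the three-player star with $\sigma=1$, we obtain $\rho_1=3/5$ and $\beta_1=(3b_1-2b_2-b_3)/4$, in agreement with the Appendix of BGKS.
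\end{remark}

\subsection{Characterisation of the Players Who Can Speak}

For $p\in(-\mu,1-\mu)$ let $h^-(p):=\mathbb E[s_i\mid s_i<p]$ and $h^+(p):=\mathbb E[s_i\mid s_i>p]$. Both functions extend continuously to $[-\mu,1-\mu]$. For $\rho\geq0$ define on this interval
\[
\phi_\rho(p):=\frac\rho2\bigl(h^-(p)+h^+(p)\bigr)-p,
\]
and let the compact interval $J(\rho)$ be the range of $\phi_\rho$. The next lemma is a cutoff argument of the usual kind. We give a proof that also covers mixed strategies and infinitely many messages.

\begin{lemma}\label{lem:speak}
If $\beta_i$ lies in the interior of $J(\rho_i)$, then player $i$ speaks in some pure equilibrium in which she uses two messages. If $\beta_i\notin J(\rho_i)$, she speaks in no equilibrium.
\end{lemma}

\begin{proof}
We drop the index $i$. In the first case $\phi_\rho(p)=\beta$ for some interior $p$. By \eqref{eq:loss}, types below $p$ prefer $h^-(p)$ to $h^+(p)$, and types above $p$ have the opposite preference. Let the player report whether $s<p$, and let every unused message be read as the high report. Let the other players send constant messages that are ignored. With the actions \eqref{eq:actions}, this is an equilibrium.

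Conversely, suppose that she speaks. The support $\Gamma$ of $q$ is compact, and its minimum $\underline q$ is negative because $\mathbb Eq=0$. She can imitate her own equilibrium messages and \eqref{eq:loss} is continuous in $q$, so almost surely $q$ minimises \eqref{eq:loss} over $\Gamma$. If $q$ is optimal for $s$ and $q'$ for $s'$, adding the two optimality conditions gives $(q'-q)(s'-s)\geq0$.

Fix $z\in(\underline q,0)$. The event $\{q\leq z\}$ has probability strictly between $0$ and $1$. By the monotonicity just noted, it coincides almost surely with $\{s<p\}$ for some interior $p$. Since the event is determined by the message,
\[
\mathbb E[q\mid q\leq z]=h^-(p),\qquad \mathbb E[q\mid q>z]=h^+(p).
\]
Hence $\underline q\leq h^-(p)$, and $\Gamma$ contains a point $q'\in(z,h^+(p)]$. Almost every type $s<p$ weakly prefers some $q\leq z$ to $q'$, so that $s+\beta\leq\rho(q+q')/2\leq\rho(z+h^+(p))/2$. Letting $s\uparrow p$, we obtain
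\[
\beta\leq\phi_\rho(p)+\frac\rho2\bigl(z-h^-(p)\bigr)\leq\max J(\rho)+\frac\rho2(z-\underline q).
\]
Letting $z\downarrow\underline q$ gives $\beta\leq\max J(\rho)$. The same argument applied to $(-s,-q,-\beta)$ gives $\beta\geq\min J(\rho)$.
\end{proof}

The uniform distribution is the only one for which $J(\rho)$ can shrink to a point.

\begin{lemma}\label{lem:J}
The following statements hold.
\begin{enumerate}
\item[\emph{(i)}] $J(\rho)$ contains every $\beta$ with $|\beta|\leq\nu|1-\rho/2|$, and no $\beta$ with $|\beta|>1+\rho/2$.
\item[\emph{(ii)}] If $F$ is uniform, then $J(\rho)=\{\beta:|\beta|\leq|2-\rho|/4\}$.
\item[\emph{(iii)}] If $F$ is not uniform, there is $\kappa=\kappa(F)>0$ such that either $[0,\kappa(1+\rho)]\subseteq J(\rho)$ for all $\rho\geq0$, or $[-\kappa(1+\rho),0]\subseteq J(\rho)$ for all $\rho\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At the two endpoints, $\phi_\rho$ takes the values $(1-\rho/2)\mu$ and $-(1-\rho/2)(1-\mu)$. Also $|p|\leq1$ and $|h^-+h^+|\leq1$.

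\medskip\noindent
(ii) Here $h^\pm(p)=p/2\pm1/4$, so $\phi_\rho(p)=(\rho/2-1)p$ on $[-1/2,1/2]$.

\medskip\noindent
(iii) Let $\xi$ be the quantile function of $s_i$, which is continuous, and put $\Xi(u):=\int_0^u\xi$. Then $h^-(\xi(u))=\Xi(u)/u$ and $h^+(\xi(u))=-\Xi(u)/(1-u)$. If $\phi_2\equiv0$, then
\[
\Xi'(u)=\Xi(u)\,\frac{1-2u}{u(1-u)},\qquad 0<u<1.
\]
So $\Xi$ is a multiple of $u(1-u)$, $\xi$ is affine, and $F$ is uniform. Thus $\phi_2\not\equiv0$. Suppose that it takes a positive value; the other case is symmetric. The function $\rho\mapsto\max J(\rho)$ is continuous, is positive at $\rho=2$, and is at least $\nu|1-\rho/2|$. Its ratio to $1+\rho$ is therefore bounded away from zero on $[0,\infty)$. Finally, $0\in J(\rho)$ by (i).
\end{proof}

\section{Characterisation of the Silence Threshold}\label{sec:threshold}

\begin{theorem}\label{thm:main}
Fix $\sigma>0$ and an atomless distribution $F$ with support $[0,1]$. There are constants $0<c<C$, depending only on $\sigma$ and $F$, such that for every $n\geq2$ the silence threshold under public communication satisfies
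\[
\begin{aligned}
c\,n^{-2/3}&\leq\Delta_n^*\leq C\,n^{-2/3}&&\text{if $F$ is uniform},\\
c\,n^{-1/2}&\leq\Delta_n^*\leq C\,n^{-1/2}&&\text{otherwise}.
\end{aligned}
\]
\end{theorem}

\begin{proof}
The lower bounds are Propositions \ref{prop:lowergeneral} and \ref{prop:loweruniform} below. For large $n$, the upper bounds follow from Proposition \ref{prop:examples}, with $t$ the largest integer for which the network has at most $n$ players. For the finitely many remaining $n$, it suffices that $\Delta_2^*<\infty$. This follows from Lemmas \ref{lem:speak} and \ref{lem:J}(i), since with two players $\rho_i=1$ and $|\beta_i|=(1+\sigma)\Delta/(1+2\sigma)$.
\end{proof}

\subsection{Two Silent Networks}

Each network has two divisions. The \emph{core} of a division is a complete bipartite graph $K_{m,m}$, and each of its two sides is partitioned into \emph{teams}. The cores are connected only through further players, called \emph{liaisons}. Let $t$ be a positive integer.

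\medskip\noindent
\textit{The network $g_t$.} The first core is $K_{t^2,t^2}$, with teams of size $t$. The second is $K_{2t^2,2t^2}$, with teams of size $2t$. Each core thus has $2t$ teams. Match the teams of the first core with those of the second. For each matched pair add one liaison, linked to all members of both teams. There are $6t^2+2t$ players.

\medskip\noindent
\textit{The network $g_t'$.} Both cores are $K_{2t^3,2t^3}$, with teams of size $t^2$. Each team has $t$ liaisons of its own, who belong to its division and are linked to all its members. Match the $4t$ teams of the first division with those of the second, and link each liaison of a team to each liaison of the matched team. There are $8t^3+8t^2$ players.

\begin{proposition}\label{prop:examples}
Fix $\sigma>0$. The following statements hold for all sufficiently large $t$.
\begin{enumerate}
\item[\emph{(i)}] There is a bias profile $b$ with spread $9(1+\sigma)/(\sigma t)$ such that $(g_t,b)$ is silent for every $F$.
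\item[\emph{(ii)}] There is a number $\delta_t=(2+1/\sigma+o(1))\,t^{-2}$ with the following property. If $F$ is uniform, and $b$ equals $\delta_t$ throughout the first division and $-\delta_t$ throughout the second, then $(g'_t,b)$ is silent.
\end{enumerate}
\end{proposition}

The proof is a direct calculation and is given in the Appendix. In $g_t$, amplification turns a spread of order $1/t$ into a large effective bias for every player. In $g_t'$ only the liaisons have a large effective bias. The core players have $\rho_i$ close to $2$, so a small one suffices for them.

\begin{remark}
For uniform types and $\sigma=1$, the specification of Theorem 5.1 in BGKS, the spread in part (ii) is $(24+o(1))n^{-2/3}$. With equal biases, all players on the same network can report the sign of $s_i$, because $\beta_i=0=\phi_{\rho_i}(0)$. Each message then removes three quarters of the variance of its sender's type. The inequalities that establish silence are strict, so silence persists on an open set of $(b,\sigma)$.
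\end{remark}

\subsection{The Lower Bound for Non-Uniform Types}

For non-uniform types it is enough to examine a player whose bias component is extreme.

\begin{proposition}\label{prop:lowergeneral}
Suppose that $F$ is not uniform, and let $\kappa$ be as in Lemma \ref{lem:J}(iii). If $(g,b)$ is silent and $g$ has maximum degree $d$, then
\[
\Delta\geq\frac{\kappa\sigma}{2(1+\sigma)\sqrt d}.
\]
\end{proposition}

\begin{proof}
If $B$ were constant, a player of minimum degree would have $\beta_i=0$ and $\rho_i\leq1$, and could speak by Lemmas \ref{lem:speak} and \ref{lem:J}(i). So $B$ is not constant. Suppose that the first alternative in Lemma \ref{lem:J}(iii) holds. Since $g$ is connected, some maximiser $i$ of $B$ has a neighbour $j$ with $B_j<B_i$. Then $\beta_i>0$, and silence requires $\beta_i\geq\kappa(1+\rho_i)$. On the other hand, Lemma \ref{lem:B} gives $\mathcal E_i\leq\Delta^2/\sigma^2$. By Lemma \ref{lem:w},
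\[
\beta_i\leq\Delta\Bigl(1+\frac{1+\sigma}{\sigma}\sqrt{\rho_id}\Bigr)\leq\frac{2(1+\sigma)\sqrt d}{\sigma}\,(1+\rho_i)\Delta,
\]
and the bound follows. Under the second alternative, use a minimiser of $B$.
\end{proof}

Since $g_t$ has maximum degree $2t^2+1$, this bound is also sharp in $d$, up to a constant factor.

\subsection{The Lower Bound for Uniform Types}

With uniform types the preceding argument fails, because the extreme players may have $\rho_i$ close to $2$. A player of minimum degree has $\rho_i\leq1$, but Lemma \ref{lem:w}(iii) applied to her alone gives only a bound of order $1/n$. We need a whole group of players whose understatement factors stay away from $2$ on average. The idea is that a player can understate only because of neighbours of smaller degree, and each such link makes the player at its other end exaggerate. With the weights $y_i\lambda_i$, the two effects largely cancel.

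\begin{lemma}\label{lem:average}
Let $Y\subseteq N$ be such that $j\in Y$ whenever $i\in Y$ and $n_j<n_i$. If $\sigma\sum_{j\in Y}y_j\leq1/200$, then
\[
\sum_{i\in Y}y_i\lambda_i\rho_i\leq\frac74\sum_{i\in Y}y_i\lambda_i.
\]
\end{lemma}

\begin{proof}
Fix $i\in Y$. Let $P_i:=\{j\in N_i:n_j<n_i\}\subseteq Y$ and $v_j:=w_{ij}-w_{ii}$. By Lemma \ref{lem:w}(ii),
\begin{equation}\label{eq:v}
y_j\leq w_{ij}\leq A_iy_j,\qquad v_j\leq A_i(y_j-y_i),\qquad j\in N_i.
\end{equation}
We bound the terms $w_{ij}v_j$ on the right side of \eqref{eq:rho1}.

\medskip\noindent
\textit{1. Neighbours of weakly larger degree.} If $j\in N_i\setminus P_i$, then $y_j\leq y_i$. Since $A_i\geq1$, \eqref{eq:v} gives
\begin{equation}\label{eq:up}
w_{ij}v_j\leq-y_j(y_i-y_j)\leq0.
\end{equation}

\medskip\noindent
\textit{2. Neighbours of smaller degree.} We claim that
\begin{equation}\label{eq:down}
\sum_{j\in P_i}w_{ij}v_j\leq\frac{25}{16}\sum_{j\in P_i}y_j(y_j-y_i)+\frac{\lambda_i}8.
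\end{equation}
This is immediate from \eqref{eq:v} if $P_i$ is empty or $A_i\leq5/4$. Suppose that neither holds, and put $V:=\sum_{j\in P_i}\max\{v_j,0\}$. Only players $l\in P_i$ can have $w_{il}>w_{ii}$. Hence \eqref{eq:closed} gives, for $j\in P_i$,
\[
\frac{w_{ij}}{y_j}\leq1+\sigma(n_j+1)w_{ii}+\sigma V\leq\frac{w_{ii}}{y_j}+1+\sigma V.
\]
That is, $v_j\leq(1+\sigma V)y_j$. Summing the positive parts yields $\sigma V\leq(1+\sigma V)/200$, and so $v_j\leq\frac54y_j$. Since $w_{ij}=A_iy_i+v_j>0$,
\[
w_{ij}v_j\leq\Bigl(A_iy_i+\frac54y_j\Bigr)\frac54y_j
=\frac{25}{16}y_j(y_j-y_i)+\Bigl(\frac54A_i+\frac{25}{16}\Bigr)y_iy_j.
\]
Because $A_i>5/4$, the last bracket is at most $\frac{25}2(A_i-1)$. Furthermore, $D_iw_{ii}=1+\sigma S_i$ implies
\[
(A_i-1)y_i=\sigma y_i(w_{ii}+S_i)=\frac{\sigma(y_i+S_i)}{D_i}\leq2\sigma\lambda_i,
\]
where we used $S_i\geq y_j>y_i$ for any $j\in P_i$. The second terms therefore sum to at most $25\lambda_i\sigma\sum_{j\in P_i}y_j\leq\lambda_i/8$, which proves \eqref{eq:down}.

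\medskip\noindent
\textit{3. Summation over $Y$.} Put
\[
W:=\sum_{i\in Y}y_i\lambda_i,\qquad H:=\sum_{i\in Y}\sum_{j\in P_i}y_iy_j(y_j-y_i).
\]
Multiply \eqref{eq:rho1} by $y_i$ and sum over $i\in Y$. The terms covered by \eqref{eq:down} contribute at most $\frac{25}{16}H+\frac18W$. For each pair $(i,j)$ counted in $H$, we have $j\in Y$ and $i\in N_j\setminus P_j$. By \eqref{eq:up} with the roles exchanged, the term of sender $j$ and neighbour $i$ contributes at most $-y_jy_i(y_j-y_i)$. All remaining terms are nonpositive. Therefore
\[
\sum_{i\in Y}y_i\lambda_i(\rho_i-1)\leq\frac9{16}H+\frac18W.
\]
Finally,
\[
H\leq\sum_{j\in Y}y_j^2\sum_{i\in N_j}y_i\leq\sum_{j\in Y}y_j\frac{S_j}{D_j}=W,
\]
and $9/16+1/8<3/4$.
\end{proof}

\begin{proposition}\label{prop:loweruniform}
Suppose that $F$ is uniform. If $(g,b)$ is silent and $g$ has $n$ players, then
\[
\Delta\geq\frac{n^{-2/3}}{1600(1+\sigma)}.
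\]
\end{proposition}

\begin{proof}
We may assume that $\Delta\leq1/(1600(1+\sigma))$. By Lemmas \ref{lem:speak} and \ref{lem:J}(ii), silence requires
\begin{equation}\label{eq:silent}
2-\rho_i\leq4|\beta_i|\qquad\text{for every }i\in N.
\end{equation}

\medskip\noindent
\textit{1. All degrees are large.} A player $i$ of minimum degree has $\rho_i\leq1$, so $1\leq4|\beta_i|\leq4D_i\Delta$. Consequently,
\[
y_j\leq\frac1{D_j}\leq4\Delta\qquad\text{for every }j\in N.
\]
In particular $\sigma y_j\leq1/400$. Also $D_j\geq400$, which implies $\sigma n\geq1$.

\medskip\noindent
\textit{2. Choice of $Y$.} We have $\sigma\sum_{j\in N}y_j\geq\sigma n/(1+\sigma n)\geq1/2$. List the players in order of nondecreasing degree, and let $Y$ be the shortest initial segment with $\sigma\sum_{j\in Y}y_j\geq1/400$. By Step 1 this sum is at most $1/200$, so Lemma \ref{lem:average} applies. By Lemma \ref{lem:w}(i),
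\begin{equation}\label{eq:W}
W:=\sum_{i\in Y}y_i\lambda_i\geq\frac1{400\,\sigma(1+\sigma)^2n}.
\end{equation}

\medskip\noindent
\textit{3. The disagreement needed to silence $Y$.} Every player satisfies
\[
2-\rho_i\leq4\Delta+4\sqrt{2\mathcal E_i/\lambda_i}.
\]
This is trivial if $\rho_i>2$, and otherwise follows from \eqref{eq:silent} and Lemma \ref{lem:w}(iii). Average it over $Y$ with the weights $y_i\lambda_i/W$. Lemma \ref{lem:average} and Jensen's inequality give
\[
\frac14\leq4\Delta+4\Bigl(\frac2W\sum_{i\in Y}y_i\mathcal E_i\Bigr)^{1/2}
\leq\frac18+4\Bigl(\frac{n\Delta^3}{\sigma W}\Bigr)^{1/2},
\]
where the second inequality uses $y_i\leq4\Delta$ and Lemma \ref{lem:B}. Together with \eqref{eq:W}, this yields
\[
\Delta^3\geq\frac{\sigma W}{1024\,n}\geq\frac1{409600\,(1+\sigma)^2n^2}.
\]
Hence $\Delta\geq\frac1{75}\bigl((1+\sigma)n\bigr)^{-2/3}$, which implies the stated bound.
\end{proof}

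\begin{remark}
Well below the threshold, the message that survives is far from negligible. Let $F$ be uniform, and suppose that $\Delta<\eta\Delta_n^*$ on an $n$-player network, where $0<\eta<1$. The pair $(g,b/\eta)$ is not silent, and $\beta_i$ is linear in $b$. Hence some player has $|\beta_i|\leq\eta|2-\rho_i|/4$. She has an equilibrium cutoff with $|p|\leq\eta/2$, and her message removes the share $\frac34(1-4p^2)\geq\frac34(1-\eta^2)$ of the variance of her type.
\end{remark}

\section{Regular Networks and Private Communication}\label{sec:regular}

The examples combine unequal degrees with public messages. The following result shows that neither feature can be dropped.

\begin{proposition}\label{prop:regular}
Suppose that $\Delta<\nu\sigma/(2+4\sigma)$. Then some player speaks in some equilibrium if either
\begin{enumerate}
\item[\emph{(i)}] communication is public and $g$ is regular; or
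\item[\emph{(ii)}] communication is private and $g$ is any connected network.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $i$ maximise $B_i$. By Lemma \ref{lem:w}(ii), $\rho_i\leq1$ and $w_{ij}\leq w_{ii}$. Regularity gives $S_i\geq d/(1+\sigma d)\geq1/(1+\sigma)$. By Lemma \ref{lem:B},
\[
|\beta_i|\leq\frac{w_{ii}}{\lambda_i}\cdot\frac\Delta\sigma=\frac{1+\sigma S_i}{\sigma S_i}\,\Delta\leq\Bigl(2+\frac1\sigma\Bigr)\Delta<\frac\nu2.
\]
She can therefore speak, by Lemmas \ref{lem:speak} and \ref{lem:J}(i).

\medskip\noindent
(ii) By Lemma \ref{lem:B}, a maximiser $l$ of $B$ has a link across which $B$ changes by at most $\Delta/(\sigma n_l)$. Call its ends $i$ and $j$, with $n_i\leq n_j$. Then $|B_i-B_j|\leq\Delta/(\sigma n_i)$. Let every message other than that from $i$ to $j$ be constant and ignored, so that nobody gains by changing it. The proof of Proposition \ref{prop:reduction} applies with the audience $\overline N_i$ replaced by $\{i,j\}$. That is, the weights $w_{il}$ vanish outside $\{i,j\}$ and
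\[
D_iw_{ii}=1+\sigma w_{ij},\qquad D_jw_{ij}=1+\sigma w_{ii}.
\]
These equations give $w_{ij}/y_j=w_{ii}/y_i$. So $w_{ij}\leq w_{ii}$, and $0<\rho_i\leq1$ as in Lemma \ref{lem:w}. Moreover, $|\beta_i|=D_i|B_i-B_j|\leq(1+1/\sigma)\Delta<\nu/2$. The cutoff construction in Lemma \ref{lem:speak} now gives an equilibrium in which $i$ speaks to $j$.
\end{proof}

For uniform types and $\sigma=1$, the condition is $\Delta<1/12$, whatever the size of the network.

\section{Conclusion}\label{sec:conclusion}

On the complete network, closely aligned preferences allow everybody to speak. Under one round of public messages this guarantee does not extend to general networks, even in the weak form that somebody can speak. The spread of biases that every connected $n$-player network tolerates is of order $n^{-2/3}$ at least when types are uniform and of order $n^{-1/2}$ at least otherwise, and our examples show that neither exponent can be improved. An organisation can thus lose all use of its members' messages through a disagreement that would be harmless if degrees were equal, and that would leave some communication intact if messages were private.

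We have not determined the best constants in Theorem \ref{thm:main}. For uniform types, we also do not know whether $n$ can be replaced by the maximum degree in the lower bound, as it can for the other distributions.

\section{Appendix}

\textbf{Proof of Proposition \ref{prop:examples}}

\medskip\noindent
Throughout, $\sigma$ is fixed and $t\to\infty$. In each example we choose $B$ first and define $b$ by \eqref{eq:B}.

\medskip\noindent
\textit{1. Networks without triangles.} Both networks are connected. Neither contains a triangle, since the cores are bipartite and no two neighbours of a liaison are linked. Thus \eqref{eq:w} gives $w_{ij}=(1+\sigma w_{ii})/D_j$ for $j\in N_i$. Put
\[
X_i:=\sum_{j\in N_i}\frac1{D_j},\qquad \pi_{ij}:=\frac1{D_jX_i},
\]
so that the weights $\pi_{ij}$ sum to one over $j\in N_i$. From $D_iw_{ii}=1+\sigma(1+\sigma w_{ii})X_i$ we obtain $1+\sigma w_{ii}=(D_i+\sigma)/(D_i-\sigma^2X_i)$. Substitution in \eqref{eq:rhobeta} yields
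\begin{equation}\label{eq:trianglefree}
\rho_i=\frac{D_i+\sigma}{D_i-\sigma^2X_i}\Bigl(\sum_{j\in N_i}\pi_{ij}\frac{D_i}{D_j}-\sigma X_i\Bigr),\qquad
\beta_i=D_i\sum_{j\in N_i}\pi_{ij}(B_i-B_j).
\end{equation}
In all cases below $X_i$ is bounded, so the first factor in $\rho_i$ is $1+O(1/D_i)$.

\medskip\noindent
\textit{2. The network $g_t$.} Let $\varepsilon:=3/(\sigma t)$. Set $B_i=2\varepsilon$ in the first core, $B_i=-\varepsilon$ in the second, and $B_i=0$ for the liaisons. A core player has exactly one neighbour outside her core, so $b_i=(1+\sigma)B_i$. A liaison has $b_i=\sigma(-2t\varepsilon+2t\varepsilon)=0$. The spread is $3(1+\sigma)\varepsilon=9(1+\sigma)/(\sigma t)$.

Consider a player in the core $K_{m,m}$, where $m\in\{t^2,2t^2\}$. She has $m$ neighbours of her own degree $m+1$, and one of degree $3t$. Thus $\sigma X_i\to1$, and the weight $\pi_{ij}$ of her liaison is $(1+o(1))/(3t)$. By \eqref{eq:trianglefree},
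\[
\rho_i=\frac m{9t^2}+o(1)\leq\frac29+o(1),\qquad
|\beta_i|=(1+o(1))\frac{\sigma m|B_i|}{3t}\longrightarrow2.
\]
A liaison has $t$ neighbours of degree $t^2+1$ and $2t$ neighbours of degree $2t^2+1$. The total weight of each group tends to $1/2$. Hence
\[
\rho_i=O(1/t),\qquad |\beta_i|=(1+o(1))\,3\sigma t\cdot\frac\varepsilon2\longrightarrow\frac92.
\]
For large $t$, every player has $|\beta_i|>1+\rho_i/2$. None of these quantities depends on $F$, so part (i) follows from Lemmas \ref{lem:speak} and \ref{lem:J}(i).

\medskip\noindent
\textit{3. The biases in $g_t'$.} The values of $D_i$ for core players and liaisons are
\[
D_C=1+\sigma(2t^3+t),\qquad D_L=1+\sigma(t^2+t).
\]
Let $\varepsilon:=1/(\sigma t^2)$ and $\zeta:=2\sigma t\varepsilon/D_L$. In the first division, set $B_i=\varepsilon$ for the liaisons and $B_i=\varepsilon+\zeta$ for the core. In the second division, reverse the signs. In the first division, \eqref{eq:B} gives a core player the bias $\varepsilon+(1+\sigma t)\zeta$. It gives a liaison the bias
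\[
\varepsilon-\sigma t^2\zeta+2\sigma t\varepsilon=\varepsilon+(D_L-\sigma t^2)\zeta=\varepsilon+(1+\sigma t)\zeta.
\]
The two coincide, and their common value is $\delta_t=(1+2\sigma+o(1))\varepsilon$, as required. By symmetry it suffices to treat the first division.

\medskip\noindent
\textit{4. The liaisons in $g_t'$.} A liaison has minimum degree, so $0<\rho_i\leq1$ and $|2-\rho_i|/4<1/2$. The total weight of her $t$ neighbours in the other division is
\[
\frac{t/D_L}{t/D_L+t^2/D_C}\longrightarrow\frac23.
\]
Since $\zeta=O(\varepsilon/t)$, we obtain
\[
\beta_i=(1+o(1))\,\sigma t^2\cdot\frac23\cdot2\varepsilon\longrightarrow\frac43.
\]

\medskip\noindent
\textit{5. The core players in $g_t'$.} A core player has $2t^3$ neighbours in the core and $t$ liaisons. Let $\pi:=t/(D_LX_i)$ be the total weight of her liaisons. Then
\[
\sigma X_i=\frac{2\sigma t^3}{D_C}+\frac{\sigma t}{D_L}=1+\frac1t+O(t^{-2}),
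\]
\[
\pi=\frac1t\Bigl(1-\frac2t+O(t^{-2})\Bigr),\qquad
\frac{D_C}{D_L}=2t\Bigl(1-\frac1t+O(t^{-2})\Bigr).
\]
Thus $\pi D_C/D_L=2-6/t+O(t^{-2})$, and \eqref{eq:trianglefree} gives
\[
\rho_i=\bigl(1+O(t^{-3})\bigr)\Bigl(1-\pi+\pi\frac{D_C}{D_L}-\sigma X_i\Bigr)=2-\frac8t+O(t^{-2}),
\]
\[
\beta_i=D_C\pi\zeta=\pi\frac{D_C}{D_L}\cdot\frac2t=\frac4t+O(t^{-2}).
\]
Here $|2-\rho_i|/4=2/t+O(t^{-2})$. For large $t$, therefore, both liaisons and core players have $|\beta_i|>|2-\rho_i|/4$. Part (ii) follows from Lemmas \ref{lem:speak} and \ref{lem:J}(ii). \qed

\end{document}
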